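\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{insight}{Insight}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Figaro}{\textsc{FiGaRo}}

\title{A Trichotomy for Givens Elimination over Database Joins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \Figaro{} algorithm computes the triangular QR factor of an acyclic join with $M$ input rows and $N$ data columns in time $O(MN^2)$. This article determines how much a better elimination order can save. We consider all Givens eliminations in which each rotation combines two rows with the same leading column and zeroes one leading entry, and in which the columns of each relation are adjacent. The data are generic and the arithmetic is exact. A value is charged only once, however often it or an algebraic multiple of it occurs.

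For a fixed query, the optimal worst-case cost per input cell is $\Theta(N)$ if the query is hierarchical, $\Theta(N^2)$ if it is acyclic but not hierarchical, and unbounded if it is cyclic. In particular, no such elimination improves on \Figaro's worst-case bound for any non-hierarchical acyclic query, even on databases with only $O(M)$ cells. The lower bounds use no conjecture. The quadratic bound is proved on databases that are extremely tall relative to $N$.
\end{abstract}

\section{Introduction}

This paper studies the work needed to triangularize a matrix $\mat A$ by Givens rotations when $\mat A$ is the join of the relations in a database. Such a matrix contains many copies of the same values. One rotation may therefore create many zeros, and one computation may serve many rotations.

Olteanu, Vortmeier and \v{Z}ivanovi\'c~\cite{figaro} exploit both effects in their algorithm \Figaro. For an acyclic join with $M$ input rows and $N$ data columns, it reduces $\mat A$ to at most $M$ rows in time $O(MN)$. It then triangularizes these rows in time $O(MN^2)$. This second phase takes about half to more than nine tenths of the time in their experiments on real data.

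The bound $MN^2$ is that of a dense $M\times N$ matrix, but the database can be much smaller. If its long relations are narrow and its wide relations are short, it has only $L=O(M)$ cells. Dense QR needs $O(N)$ operations per cell, and so does the computation of $\mat A^\tr\mat A$ over an acyclic join. \Figaro{} may need $N^2$. We ask whether another order of eliminations closes this gap.

We allow every sequence of rotations that zero leading entries, for every column order that keeps the columns of each relation together. We assume generic data and exact arithmetic, and we charge only for the distinct values that appear, up to algebraic factors. All reuse of the kind performed by \Figaro{} is thus free. In this model, every join query falls into one of three classes (Theorem~\ref{thm:main}).

\begin{enumerate}
\item For a \emph{hierarchical} query, the optimal worst-case cost is $\Theta(N)$ per cell, as for a single table.

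\item For any \emph{other acyclic} query, it is $\Theta(N^2)$ per cell. This lower bound is our main contribution. For the simplest such query, \Figaro's number of rotations on the hard databases is optimal among eliminations up to a factor that tends to $1$ as $N$ grows.

\item For a \emph{cyclic} query, the worst-case cost is $\Omega(L^{1+\gamma})$ for some $\gamma>0$, already with two data columns. For the triangle query it is $\Omega(L^{3/2}/\log^2L)$, which is tight up to the logarithmic factor.
\end{enumerate}

The first two items concern data complexity: $N$ is fixed first, and the worst case is taken over databases of all sizes $L\ge N^2$. Our hard databases for the second item are far larger than polynomial in $N$ (Remark~\ref{rem:size}). The restriction to rotations that zero leading entries also matters, as we show in Sec.~\ref{sec:general}.

We define the model in Sec.~\ref{sec:setup} and analyze the elimination of one column in Sec.~\ref{sec:stages} and~\ref{sec:survive}. Sec.~\ref{sec:link} proves the main lower bound, and Sec.~\ref{sec:all} derives the classification.

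\subsection{Givens Elimination on a Link Table}
\label{sec:example}

Consider two relations with $n$ data columns each, say users and products, and a link table that pairs their keys. The link table is a bipartite graph $G$ with $J$ edges. If $\mat Y_1$ and $\mat Y_2$ hold the data of the left and right vertices, the join is the \emph{link matrix} $\mat A_G$, which has the row
\[
\begin{bmatrix}\mat Y_1[a:] & \mat Y_2[b:]\end{bmatrix}
\qquad\text{for each edge }(a,b).
\]
Suppose that $G$ is $n$-regular. Then the database has $O(J)$ cells, while $\mat A_G$ has $2nJ$ entries.

The textbook algorithm uses about $2nJ$ rotations. \Figaro, with the left relation as the root of the join tree, first merges the rows that share a left vertex. Each of these rotations clears the whole left half of a row. Its post-processing then needs at most $J$ rotations for the left half and $nJ$ for the right half. The total is at most $(n+2)J$ rotations and $O(n^2J)$ operations.

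Some graphs permit larger savings. If $(a,b),(a,b'),(a',b),(a',b')$ are edges, two rotations produce two multiples of $[\,\mat 0\;\;\mat Y_2[b:]-\mat Y_2[b':]\,]$, and a third clears an entire row. We show that if $G$ has no short cycles, every elimination needs almost $nJ$ rotations.

Counting parameters cannot prove this, as $\mat A_G$ has only $2J$ of them. Nor can we assume that cancellations are local. Split $G$ into $n$ perfect matchings and, for a few columns, apply the same rotations to each. Corresponding rows keep equal left halves, even if they now depend on thousands of edges. A single rotation can then clear the left half of such a row. The proof rests instead on two facts about rows, viewed as linear forms in the data.

\begin{insight}
While the left columns are eliminated, almost all rows remain linearly independent in small sets.
\end{insight}

So a row that has lost its left half almost always keeps its right half, and these right halves are independent in small sets.

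\begin{insight}
While the right columns are eliminated, a family of right halves that is independent in small sets is replaced by another such family of almost the same size, whatever the other rows contain.
\end{insight}

Every rotation saved on the left must therefore be spent on the right, up to a small loss.

\section{Eliminations and Their Cost: Setup}
\label{sec:setup}

\textbf{Queries.}
A query $Q$ is the natural join of relations $S_1,\ldots,S_r$ over fixed key attributes. It is \emph{acyclic} if it has a join tree, that is, a tree on the relations in which the relations that contain any given attribute are connected. It is \emph{hierarchical} if, for any two attributes, the sets of relations that contain them are nested or disjoint. Hierarchical queries are acyclic. Constants in asymptotic notation may depend on $Q$.

\textbf{Databases.}
A database gives $S_i$ a number $n_i\ge0$ of real data columns of its own and $m_i\ge1$ tuples, all of which take part in the join. We write $M=\sum m_i$ and $N=\sum n_i$. The number of \emph{cells} is $L=\sum m_i(n_i+1)$. The matrix $\mat A\in\R^{J\times N}$ holds the data values of the $J$ join tuples. The database is \emph{generic} if its data values are algebraically independent over $\mathbb Q$. This holds for almost all data, and we assume it throughout.

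\textbf{Eliminations.}
The \emph{leading column} of a non-zero row is that of its first non-zero entry.

\begin{definition}[Elimination]
Order the columns of $\mat A$ in any way that keeps the columns of each relation adjacent. A \emph{step} takes two rows with the same leading column and applies a Givens rotation that zeroes one of the two leading entries. The row that receives the zero is the \emph{tail}, and the other is the \emph{head}. An \emph{elimination} is a sequence of steps after which all non-zero rows have different leading columns.
\end{definition}

Sorting the final rows gives the triangular factor. The choice of steps may depend on the database in any way. The run of \Figaro{} in Sec.~\ref{sec:example} is an elimination; Remark~\ref{rem:pre} covers its runs on link matrices with other join trees.

\begin{definition}[Cost]
Two non-zero reals are \emph{equivalent} if their ratio is an algebraic number. The \emph{cost} of an elimination is the number of equivalence classes among the non-zero entries of all matrices in the sequence.
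\end{definition}

Copying a value is free, and so is scaling it by the square root of a count. The cost bounds from below the time of any implementation that computes each intermediate entry at least once, up to such a factor.

\textbf{Families of Vectors.}
A family is \emph{$K$-wise independent} if any at most $K$ of its members are linearly independent. A family of non-zero vectors is \emph{$D$-sparse} if every subspace of dimension $s$ contains at most $Ds$ of its members.

\section{Stages and Their Tails}
\label{sec:stages}

Leading columns never move left. Hence steps that share a row occur in the order of their columns, and a stable sort of the steps by column changes no head or tail. We call the steps for column $k$ \emph{stage $k$}. They form a binary tree. Its leaves are the rows with leading column $k$ at the start of the stage, and each inner node is a step on the heads of its two children. A leaf counts as its own head. After the stage, the head of the root is \emph{finished}. Rows that are not finished are \emph{open}, including the zero rows.

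Each row at any time is $\mat u^\tr\mat A$ for a row $\mat u^\tr$ of an orthogonal matrix. For a relation $S$, the \emph{$S$-vector} of this row has one coordinate per tuple of $S$: the sum of the entries of $\mat u$ over the join tuples that use this tuple. The entry of the row in a column of $S$ is the inner product of its $S$-vector with the values of that column in $S$.

Fix a stage $k$. Let column $k$ belong to $S$ and have the values $\mat y$ in $S$. Let $F$ be the field of reals that are algebraic over the values in the first $k-1$ columns. At the start of the stage, all vectors $\mat u$ have entries in $F$, while the entries of $\mat y$ are algebraically independent over $F$. So \emph{an open row is a leaf exactly if its $S$-vector is non-zero.}

We write $\mat p_i$ for the $S$-vector of leaf $i$. For a node $v$, let $W_v$ be the set of leaves below it and $P_v$ the span of their vectors $\mat p_i$. Call $\mat z$ \emph{admissible} if $\ip{\mat p_i}{\mat z}\neq0$ for all leaves. Let $\mat a_v(\mat z)$ have the entry $\ip{\mat p_i}{\mat z}$ for $i\in W_v$ and zero for the other leaves, and put $q_v(\mat z)=\|\mat a_v(\mat z)\|^2$.

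By induction on the tree, the head at $v$ is, up to sign, the combination of the leaves with coefficients $\mat a_v(\mat y)/\|\mat a_v(\mat y)\|$. If $v$ has children $v',v''$, the coefficients of its tail are $\pm\mat u_v(\mat y)$, where
\begin{equation}\label{eq:tail}
\mat u_v=\sqrt{\frac{q_{v''}}{q_v}}\,\frac{\mat a_{v'}}{\|\mat a_{v'}\|}
-\sqrt{\frac{q_{v'}}{q_v}}\,\frac{\mat a_{v''}}{\|\mat a_{v''}\|}
=\frac{q_{v''}\mat a_{v'}-q_{v'}\mat a_{v''}}{\sqrt{q_vq_{v'}q_{v''}}}.
\end{equation}
We ignore the signs from now on. For every admissible $\mat z$, the vectors $\mat u_v(\mat z)$ are orthonormal, since the same tree produces them by rotations from the column $\mat z$.

If the leaves carry vectors $\mat w_i$, we put $\mat w_v(\mat z)=\sum_i\mat u_v(\mat z)[i]\,\mat w_i$ for inner nodes $v$. In particular, the $S$-vector of the tail at $v$ is $\mat p_v(\mat y)$, where
\begin{equation}\label{eq:grad}
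\mat p_v=\frac{q_{v''}\nabla q_{v'}-q_{v'}\nabla q_{v''}}{2\sqrt{q_vq_{v'}q_{v''}}}.
\end{equation}

\textbf{Specialization.}
If the $\mat w_i$ have entries in $F$, then $\mat w_v(\mat z)$ is a positive multiple of a vector of polynomials over $F$. Such a polynomial vanishes at $\mat y$ only if it is zero. We use two consequences. First, suppose that some vectors $\mat w_v(\mat z)$, together with fixed vectors over $F$, tend to independent vectors along a sequence of admissible $\mat z$. Then they are independent at $\mat y$. Second, if $\mat w_v(\mat y)$ lies in a subspace spanned by vectors over $F$, then so does every $\mat w_v(\mat z)$.

The first lemma says that a tail with a non-zero $S$-vector depends on all leaves below it.

\begin{lemma}\label{lem:support}
Let $E$ be spanned by vectors over $F$. If $\mat 0\neq\mat p_v(\mat y)\in E$, then $P_v\subseteq E$.
\end{lemma}

\begin{proof}
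Write $q'=q_{v'}$ and $q''=q_{v''}$. By~\eqref{eq:grad} and specialization, the gradient of $q'/q''$ always lies in $E$. So for $\mat e\in E^\perp$ we have the polynomial identity
\[
q'(\mat z+\lambda\mat e)\,q''(\mat z)=q''(\mat z+\lambda\mat e)\,q'(\mat z).
\]
The coefficient of $\lambda^2$ gives $q'(\mat e)q''=q''(\mat e)q'$. The forms $q',q''$ are not proportional, because $\mat p_v(\mat y)\ne\mat 0$. Hence $q'(\mat e)=q''(\mat e)=0$, that is, $\mat e\perp P_v$.
\end{proof}

The second lemma is our tool for proving that tails are independent.

\begin{lemma}\label{lem:flag}
Let $\{\mat 0\}=E_0\subseteq\cdots\subseteq E_s$ be subspaces and $v_1,\ldots,v_s$ inner nodes. Suppose that the children $c_j,\bar c_j$ of each $v_j$ satisfy
\[
P_{c_j}\subseteq E_j,\qquad P_{c_j}\not\subseteq E_{j-1},\qquad P_{\bar c_j}\not\subseteq E_j.
\]
Then $\mat p_{v_1}(\mat y),\ldots,\mat p_{v_s}(\mat y)$ are independent.
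\end{lemma}

\begin{proof}
Choose $\mat z_j\in E_j^\perp$ orthogonal to no $\mat p_i$ outside $E_j$, and let $\mat z=\sum_{j=0}^s\eta^{s-j}\mat z_j$ with $\eta\to0^+$. Then $\ip{\mat p_i}{\mat z}$ has exact order $\eta^{s-j+1}$ if $\mat p_i\in E_j\setminus E_{j-1}$, and order $1$ if $\mat p_i\notin E_s$. So $\mat z$ is eventually admissible and $q_{c_j}/q_{\bar c_j}\to0$. By~\eqref{eq:tail}, $\mat p_{v_j}(\mat z)$ tends to a non-zero multiple of
\[
\sum_{i\in W_{c_j}}\ip{\mat p_i}{\mat z_{j-1}}\,\mat p_i .
\]
This vector lies in $E_j$. It is not in $E_{j-1}$, as its inner product with $\mat z_{j-1}$ is positive. The limits are thus independent, and specialization applies.
\end{proof}

The third lemma turns independence into cost. Call an entry \emph{fresh} if it is a non-zero entry of the tail at a node $v$, in any stage, with $\mat p_v(\mat y)\ne\mat 0$.

\begin{lemma}\label{lem:count}
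Two equivalent fresh entries arise in the same stage $k$ and lie in the same column $l$. Their tails have parallel $S$-vectors, both for the relation $S$ of column $k$ and for the relation $S$ of column $l$.
\end{lemma}

\begin{proof}
A fresh entry from stage $k$ lies in a column $l>k$. It is a non-zero linear form in the values of column $l$, with coefficients algebraic over the first $k$ columns. It is thus algebraic over the first $l$ columns but not over the first $l-1$. So equivalent entries have the same $l$. Their coefficient vectors are then parallel, which is the claim for column $l$.

Let $F'$ be the field of reals algebraic over all columns except column $k$. By~\eqref{eq:tail}, the square of the entry is $\varphi(\mat y)$, where
\[
\varphi=f^2/(q_vq_{v'}q_{v''})
\]
for a non-zero polynomial $f$ over $F'$. As $\mat p_v(\mat y)\neq\mat 0$, the three quadratic forms are pairwise non-proportional, and $q_v$ has rank at least two. A positive semidefinite form is a square if it has rank one, and is irreducible over $\R$ if its rank is larger. So the irreducible factors of odd multiplicity in $\varphi$ are exactly those of the three forms that have rank at least two. Call this non-empty set, up to scalars, the \emph{signature} of $v$.

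Since $\varphi$ is not constant, the entry is not in $F'$. The entries in column $l$ from earlier stages are in $F'$. So equivalent fresh entries have the same $k$. Their functions $\varphi$ then differ by a constant factor, and their signatures agree.

It remains to see that the signature determines the direction of $\mat p_v(\mat y)$. If it has at least two members, it determines the span of $q_{v'}$ and $q_{v''}$. A change of basis in this span only scales the numerator of~\eqref{eq:grad}. Otherwise $q_{v'}$ and $q_{v''}$ have rank one. Then $P_v$ is a plane determined by $q_v$, and $\mat p_v(\mat y)$ spans the line $P_v\cap\mat y^\perp$.
\end{proof}

\section{Independence Survives a Stage}
\label{sec:survive}

We keep the notation for one stage. Below, $t,K,D$ are positive integers. We begin with the precise form of Insight~2. It makes no assumption on the leaves outside $\Gamma$.

\begin{lemma}\label{lem:own}
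Let $\Gamma$ be a set of leaves whose vectors $\mat p_i$ are $2tK$-wise independent. Then there is a set of at least $(1-1/t)|\Gamma|-1$ inner nodes whose vectors $\mat p_v(\mat y)$ are $K$-wise independent.
\end{lemma}

\begin{proof}
Call a leaf $i$ \emph{near} if $\mat p_i$ is a combination of at most $tK$ vectors $\mat p_g$ with $g\in\Gamma$. This combination is unique; let $\sigma(i)\subseteq\Gamma$ be its support. Call a node $c$ near if all its leaves are, and let $\sigma(c)$ be the union of their supports.

Order $\Gamma$ uniformly at random. The \emph{height} of a near node $c$ is $\max\sigma(c)$, and all other nodes have height $\infty$. For $g\in\Gamma$, let $c(g)$ be the highest ancestor of $g$ with height $g$, possibly $g$ itself. At most one $g$ has the root as $c(g)$. For every other $g$, let $v(g)$ be the parent of $c(g)$. Its other child has height greater than $g$. So $v(g)$ determines $g$, as the smaller of the heights of its children.

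Suppose that $|\sigma(c(g))|>t$. Then $g$ is the maximum of $\sigma(c)$, where $c$ is the lowest near ancestor of $g$ with $|\sigma(c)|>t$. The node $c$ does not depend on the order, so this has probability less than $1/t$. We can therefore fix an order in which at least $(1-1/t)|\Gamma|-1$ elements $g$ have $v(g)$ defined and $|\sigma(c(g))|\le t$. We select their nodes $v(g)$.

Let $g_1<\cdots<g_s$ be at most $K$ such elements. The union $\Sigma$ of the sets $\sigma(c(g_j))$ has at most $tK$ members. Let $E_j$ be spanned by the $\mat p_g$ with $g\in\Sigma$ and $g\le g_j$. Then $P_{c(g_j)}\subseteq E_j$, and $\mat p_{g_j}\notin E_{j-1}$. Every leaf with its vector in $E_j$ is near and has height at most $g_j$. So the other child of $v(g_j)$ has a leaf with its vector outside $E_j$. Lemma~\ref{lem:flag} applies.
\end{proof}

Insight~1 is harder, since the vectors that determine the angles are then highly dependent. We first show that they stay sparse.

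From now on, $v'$ is the \emph{light} child of $v$, the one with fewer leaves, and $v''$ is the \emph{heavy} child. Ties are broken arbitrarily. We need two facts about trees with at most $J$ leaves.
\begin{itemize}
\item At most $J/t$ nodes have $|W_{v'}|>t$. They are the branching nodes in the subtree of nodes with more than $t$ leaves, which has at most $J/t$ minimal nodes.
\item Let $\ell(v)$ be the leaf reached from $v'$ by following heavy children. The map $\ell$ is injective.
\end{itemize}

\begin{lemma}\label{lem:sparse}
If all but $b$ of the vectors $\mat p_i$ form a $D$-sparse family, then all but at most $b+J/t$ of the non-zero vectors $\mat p_v(\mat y)$ form a $2tD$-sparse family.
\end{lemma}

\begin{proof}
Discard $v$ if $|W_{v'}|>t$ or if $\ell(v)$ is one of the $b$ exceptional leaves. Let $C$ be a set of remaining nodes whose non-zero vectors $\mat p_v(\mat y)$ span $s$ dimensions. We find a subspace of dimension at most $2ts$ that contains $P_{v'}$ for all $v\in C$. It contains the vectors of the leaves $\ell(v)$, which gives $|C|\le2tsD$.

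Choose a maximal sequence $v_1,\ldots,v_h\in C$ such that, with $E_j=P_{v_1'}+\cdots+P_{v_j'}$, we have $P_{v_j'}\not\subseteq E_{j-1}$ and $P_{v_j''}\not\subseteq E_j$. Lemma~\ref{lem:flag} gives $h\le s$. Let $C'$ consist of the $v\in C$ with $P_{v'}\not\subseteq E_h$. By maximality, each of them has $P_v\subseteq E_h+P_{v'}$.

Pick at most $s$ nodes in $C'$ whose vectors $\mat p_v(\mat y)$ span those of all of $C'$. Add their spaces $P_{v'}$ to $E_h$. The result $E$ has dimension at most $2ts$. It contains $\mat p_v(\mat y)$ for the picked nodes, and hence for all $v\in C'$. By Lemma~\ref{lem:support}, it contains $P_v$ for all $v\in C'$.
\end{proof}

Now let every open row carry a vector $\mat w_i$ over $F$. After the stage, the tail at $v$ carries $\mat w_v(\mat y)$, and the open rows that were not leaves keep their vectors.

\begin{lemma}\label{lem:carry}
Let $H=2DtK$. Suppose that all but $b$ of the vectors $\mat p_i$ form a $D$-sparse family, and that all but $e$ of the open rows carry $2HK$-wise independent vectors. Then, after the stage, all but at most $J/t+2b+(H+1)e$ of the open rows carry $K$-wise independent vectors.
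\end{lemma}

\begin{proof}
Call the $b$ leaves \emph{exceptional} and the $e$ rows \emph{bad}. Discard the bad rows that are not leaves. Discard the tail at $v$ in three cases:
\begin{enumerate}
\item $|W_{v'}|>t$. This affects at most $J/t$ nodes.
\item $|W_{v''}|>H$, and at least half of $W_{v''}$ is exceptional. The maximal subtrees in which at least half of the leaves are exceptional have at most $2b$ leaves in total, and $v''$ is one of their inner nodes. So this affects at most $2b$ nodes.
\item A child of $v$ with at most $H$ leaves has a bad leaf. Each leaf lies in at most $H$ subtrees of this size, so this affects at most $He$ nodes.
\end{enumerate}

Take at most $K$ remaining rows, and let $C$ be the set of nodes whose tails are among them. The space $E=\sum_{v\in C}P_{v'}$ has dimension at most $tK$. If $v\in C$ and $|W_{v''}|>H$, then $v''$ has more than $DtK$ leaves that are not exceptional, so $P_{v''}\not\subseteq E$.

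Choose $\mat z_1\in E^\perp$ orthogonal to no $\mat p_i$ outside $E$, and an admissible $\mat z_0$. Let $\mat z=\mat z_1+\eta\mat z_0$, with $\eta\to0$ along a sequence on which all $\mat u_v(\mat z)$ converge. If $v\in C$ and $|W_{v''}|>H$, then $q_{v'}/q_{v''}\to0$, and by~\eqref{eq:tail} the limit of $\mat u_v$ is supported on $W_{v'}$. For the other $v\in C$ it is supported on $W_v$. In both cases the support has at most $2H$ leaves, none of them bad.

The limits are orthonormal. So, in the limit, the chosen rows carry independent combinations of the vectors of at most $2HK$ rows that are not bad. These vectors are independent, and specialization completes the proof.
\end{proof}

\section{The Lower Bound for Link Tables}
\label{sec:link}

We can now follow an elimination through all its stages.

\begin{theorem}\label{thm:link}
For all $n,d\ge1$ and $\varepsilon>0$ there is a number $g$ with the following property. Let $G$ be a bipartite graph with degrees at most $d$, with $J\ge g$ edges, and with no cycle of length at most $g$. Let $\mat A_G$ be its link matrix, with $n$ generic data columns on each side. Then every elimination of $\mat A_G$
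\begin{enumerate}
\item has at least $(1-\varepsilon)\,nJ$ steps, and
\item has cost at least $(1-\varepsilon)\,n(n-1)J/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
By symmetry, assume that the left columns come first. Write $\rho$ and $\tau$ for the $S$-vectors of a row with respect to the left and the right relation, and let each row carry $\mat w=(\rho,\tau)$. Initially, $\rho$ and $\tau$ are the unit vectors of the ends of an edge. So the $\rho$ are $d$-sparse. The $\mat w$ are $g$-wise independent, since any $g$ edges form a forest. Put
\[
\delta=\varepsilon/4,\qquad t_0=\lceil n/\delta\rceil,\qquad K_n=3(2t_0)^n .
\]

\textbf{The left columns.}
After a stage $k\le n$, every open row with $\rho\ne\mat 0$ is a tail of that stage. We can thus iterate Lemma~\ref{lem:sparse}. For every $t$ and in each of the first $n$ stages, all but at most $nJ/t$ leaves have $d(2t)^n$-sparse vectors $\rho$. So for every $\theta>0$, all but at most $\theta J$ leaves have $D(\theta)$-sparse vectors, where $D(\theta)=d(2\lceil n/\theta\rceil)^n$.

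Start from $K_n$ and $\delta_n=\delta$, and define for $k=n,\ldots,1$
\[
t_k=\lceil4/\delta_k\rceil,\quad
H_k=2D(\delta_k/4)\,t_kK_k,\quad
K_{k-1}=2H_kK_k,\quad
\delta_{k-1}=\frac{\delta_k}{4(H_k+1)} .
\]
Take $g=\max(K_0,\lceil2n/\delta\rceil)$. By Lemma~\ref{lem:carry} and induction, after stage $k\le n$ all but at most
\[
J/t_k+2(\delta_k/4)J+(H_k+1)\delta_{k-1}J\;\le\;\delta_kJ\;\le\;\delta J
\]
open rows carry $K_k$-wise independent vectors. Call these rows \emph{good}.

Let $\alpha$ be the number of open rows with $\rho\ne\mat 0$ after stage $n$. The number of such rows does not grow during the first $n$ stages. So each of these stages has at least $\alpha$ tails with $\rho\neq\mat 0$, of which at least $\alpha-\delta J$ are good.

\textbf{The right columns.}
After stage $n$, at least $J-n-\alpha-\delta J$ good rows have $\rho=\mat 0$. Their vectors $\tau$ are $K_n$-wise independent. In particular they are non-zero, so these rows are leaves of the next stage. Apply Lemma~\ref{lem:own} with $t=t_0$ to each of the last $n$ stages, always using the tails selected in the previous one. Each application loses at most $J/t_0+1$ rows and divides the order of independence by $2t_0$. So each of these stages has at least
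\[
\beta=J-\alpha-2\delta J-2n\;\ge\;(1-3\delta)J-\alpha
\]
tails with $3$-wise independent vectors $\tau$. The number of steps is at least $n(\alpha+\beta)$, which proves the first claim.

\textbf{The cost.}
By Lemma~\ref{lem:count}, we may count fresh entries separately for each stage and column. In stage $n+k$, each selected tail has $n-k$ fresh entries, and no two of these entries are equivalent.

In a stage $k\le n$, consider the good tails with $\rho\neq\mat 0$. Those with $\tau=\mat 0$ have pairwise independent vectors $\rho$. Each of them contributes $n-k$ classes of its own in the left columns. Those with $\tau\ne\mat 0$ have $n$ fresh entries each in the right columns. Suppose that three of them had equivalent entries in one column. By Lemma~\ref{lem:count}, their vectors $\rho$ would be parallel, and so would their vectors $\tau$. Their vectors $\mat w$ would lie in a plane, which is impossible for good rows.

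So stage $k$ contributes at least $(\alpha-\delta J)(n-k)/2$ classes. The total is at least
\[
\frac{\alpha-\delta J+\beta}{2}\sum_{k=1}^n(n-k)\;\ge\;(1-4\delta)\,\frac{n(n-1)}{4}\,J. \qedhere
\]
\end{proof}

For $n$-regular $G$ and $\varepsilon=1/n$, the theorem requires $(n-1)J$ steps. \Figaro{} uses at most $(n+2)J$.

\begin{remark}\label{rem:pre}
The theorem still holds if $\mat A_G$ is first multiplied, free of charge, by an orthogonal matrix with algebraic entries and at most $\kappa$ non-zeros per row and column. Then $g$ also depends on $\kappa$. Indeed, any $K$ new rows are independent combinations of at most $\kappa K$ edges. Each new $\rho$ has at most $\kappa$ non-zero coordinates, and each coordinate is non-zero in at most $d\kappa$ of them. So the non-zero $\rho$ are $d\kappa^2$-sparse. The proof needs nothing else about the initial rows. This covers \Figaro's heads and tails on a link table for every join tree.
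\end{remark}

\begin{remark}\label{rem:size}
For $d=n$ and fixed $\varepsilon$, each round of the recursion raises $\max(K_k,1/\delta_k)$ to a power $O(n)$. So $g=2^{n^{O(n)}}$ suffices, and regular graphs of this girth are exponentially larger still. We do not prove the bound for databases of size polynomial in $n$.
\end{remark}

\section{From Link Tables to All Joins}
\label{sec:all}

Let $c_Q(N)$ be the supremum of $\mathrm{opt}/L$ over all generic databases for $Q$ with at most $N$ data columns and $L\ge N^2$ cells. Here $\mathrm{opt}$ is the least cost of an elimination of the join matrix. The condition $L\ge N^2$ says that the input is at least as large as the output.

\begin{theorem}\label{thm:main}
Let $Q$ be a join query and $N\ge4$.
\begin{enumerate}
\item If $Q$ is hierarchical, then $c_Q(N)=\Theta(N)$.
\item If $Q$ is acyclic and not hierarchical, then $c_Q(N)=\Theta(N^2)$. The lower bound holds on databases with $L=O(M)$.
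\item If $Q$ is cyclic, then $c_Q(N)=\infty$. For some $k\ge3$ that depends on $Q$, there are arbitrarily large generic databases with two data columns on which every elimination costs $\Omega(L^{k/(k-1)}/\log^2L)$.
\end{enumerate}
\end{theorem}

The rest of this section proves the theorem.

\subsection{Lower Bounds for Acyclic Joins}

For any $Q$, fix one value for each key attribute. Give $S_1$ all $N$ data columns and $m=N^2$ tuples. The $S_1$-vectors are then always the rows of an orthogonal matrix. So stage $k$ has $m-k$ tails with independent $S_1$-vectors. By Lemma~\ref{lem:count}, the cost is at least $\sum_k(m-k)(N-k)=\Omega(LN)$.

If $Q$ is not hierarchical, it has attributes $X_1,X_2$ and three relations that contain only $X_1$, both, and only $X_2$ of these two. Let $n=\lfloor N/2\rfloor$. There are $n$-regular graphs of arbitrarily large girth~\cite{es}, and their bipartite double covers have at least the same girth. Take such a cover $G$. Let $(X_1,X_2)$ range over its edges, fix all other attributes, and define each relation by projection. Give $n$ data columns to the first and to the third relation. The join matrix is $\mat A_G$, and $J\le M\le L\le(r+2)J$. Theorem~\ref{thm:link} gives the cost $\Omega(LN^2)$.

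\subsection{Upper Bounds for Acyclic Joins}

We arrange the heads and tails of~\cite{figaro} as an elimination. We use that any $m$ rows supported on $w$ columns can be reduced to at most $w$ non-zero rows with at most $mw$ steps, at cost at most $2mw^2$.

Let $S_1$ have the fewest tuples among the relations with data, and put its columns first. Then $m_1N\le L$. Add to each relation a private attribute that identifies its tuples. We remove the attributes outside $S_1$ in some order $X_1,\ldots,X_h$. For each $j$, we choose a set $I_j$ of relations that excludes $S_1$. Let $Z_j$ be the set of attributes of $I_j$ other than $X_1,\ldots,X_{j-1}$. We require:
\begin{enumerate}
\item[(a)] $X_j$ occurs in $I_j$, and none of $X_1,\ldots,X_j$ occurs both inside and outside $I_j$;
\item[(b)] $Z_j$ is contained in some relation of $I_j$.
\end{enumerate}

If $Q$ is acyclic, root a join tree at $S_1$ and visit the other nodes bottom-up. At each node, remove the attributes that its parent lacks, with $I_j$ the subtree of the node. Both requirements follow from the connectedness condition of join trees.

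If $Q$ is hierarchical, let $I_j$ be the set of relations that contain $X_j$, and order the attributes by increasing $|I_j|$. Then (a) holds by nestedness. An attribute whose relations form a proper subset of $I_j$ has already been removed. So in this case $Z_j$ is contained in \emph{every} relation of $I_j$.

Before removing $X_j$, we keep one \emph{active} row for each tuple in the projection of the join onto the remaining attributes. This row is $\sqrt c\,\mu$, where $\mu$ is the mean of the $c$ rows of $\mat A$ that extend the tuple. Initially the active rows are the rows of $\mat A$.

Group the active rows by the remaining attributes other than $X_j$. By (a), the join tuples of a group form the Cartesian product of a part for $I_j$ and a part for the other relations. The first part depends only on the values of $Z_j\setminus\{X_j\}$. So the means in a group agree outside the columns of $I_j$, and in particular in the first column. Merge the rows of each group one by one, following a fixed order of the values of $X_j$. A step on $\sqrt c\,\mu$ and $\sqrt{c'}\,\mu'$ yields the head and tail
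\[
\sqrt{c+c'}\;\frac{c\mu+c'\mu'}{c+c'}
\qquad\text{and}\qquad
\sqrt{\frac{cc'}{c+c'}}\;(\mu-\mu').
\]
The last head of a group is its new active row.

Let $Z_j$ take $k_j$ values in the join, and let $I_j$ have $w_j$ data columns. Outside these columns, the tails are zero and the heads add no new class. Inside them, each head and tail is determined up to an algebraic factor by a value of $Z_j$. These steps thus cost at most $2k_jw_j$. Merging tails that agree up to an algebraic factor is free and leaves at most $k_j$ of them. We reduce these to at most $w_j$ rows at cost at most $2k_jw_j^2$.

At the end there are $m_1$ active rows, which we reduce at cost at most $2m_1N^2\le2LN$. At most $(h+1)N$ non-zero rows remain, and we finish at cost $O(N^3)=O(LN)$. The total cost is
\[
O\Big(LN+\sum_{j=1}^h k_jw_j^2\Big).
\]
By (b), $k_j\le L$, which gives $O(LN^2)$. In the hierarchical case, $k_j\le m_i$ for every $S_i\in I_j$. Hence $k_jw_j\le L$, which gives $O(LN)$.

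\subsection{Cyclic Joins}

Here the first stage is already expensive.

\begin{lemma}\label{lem:first}
Let $G$ have $J$ edges and no complete bipartite subgraph $K_{t,t}$, where $t\ge2$. With one generic data column on each side, every elimination of $\mat A_G$ costs at least $(J/t-1)/t$.
\end{lemma}

\begin{proof}
Let the first column have the values $x_a$ and the second the values $y_b$. The leaves of the first stage are the edges. The second entry of the head at $v$ is $f_v/\sqrt{q_v}$, where
\[
f_v=\sum_{(a,b)\in W_v}x_ay_b,\qquad q_v=\sum_{(a,b)\in W_v}x_a^2 .
\]
If nodes $v\ne w$ have equivalent entries, then $f_v^2q_w$ and $f_w^2q_v$ are proportional polynomials. Suppose that $q_v$ or $q_w$ has rank at least two. It is then irreducible, which forces $q_v$ and $q_w$ to be proportional. So $f_v$ and $f_w$ are proportional and $W_v=W_w$, a contradiction.

Hence $W_v$ and $W_w$ are stars, with different centers $a$ and the same set of vertices $b$. Among the nodes with at least $t$ leaves, each class therefore occurs fewer than $t$ times. There are at least $J/t-1$ such nodes, because they join the at least $J/t$ maximal subtrees with fewer than $t$ leaves.
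\end{proof}

Let $s\ge2$ and $t=\lceil2\log_2s\rceil+1$. A uniformly random subset of $[s]\times[s]$ has at least $s^2/2$ edges with probability at least $1/2$. It contains $K_{t,t}$ with probability at most $s^{2t}2^{-t^2}<1/2$. Fix a graph $G$ with at least $s^2/2$ edges and no $K_{t,t}$.

Call two attributes adjacent if they occur in a common relation. A query is acyclic exactly if this graph has no chordless cycle of length at least four and each of its cliques is contained in a relation~\cite{bfmy}. For cyclic $Q$, there are thus two cases.
\begin{itemize}
\item There is a minimal clique $X_1,\ldots,X_k$ contained in no relation, so $k\ge3$. Let $(X_1,X_2)$ range over $G$, and let $X_3,\ldots,X_k$ range freely over $[s]$. Give one data column to a relation that contains all of the clique except $X_2$, and one to a relation that contains all of it except $X_1$.
\item There is a chordless cycle $X_1,\ldots,X_l$ with $l\ge4$. Put $k=3$. Let $(X_1,X_2)$ range over $G$, and let $X_3=\cdots=X_l$ range over $[s]$. Give one data column to a relation that contains $X_l,X_1$, and one to a relation that contains $X_2,X_3$.
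\end{itemize}
Fix all other attributes and define the relations by projection. Each defining condition involves attributes of a single relation, so the join consists of exactly the described assignments. Thus $J\ge s^k/2$, while $L=\Theta(s^{k-1})$. The join matrix is the link matrix of $s^{k-2}$ disjoint copies of $G$. Lemma~\ref{lem:first} gives the cost $\Omega(s^k/\log^2s)$, which completes the proof of Theorem~\ref{thm:main}.

For the triangle query, $k=3$. Its join has $O(L^{3/2})$ tuples~\cite{agm}, so for fixed $N$ the bound is tight up to the factor $\log^2L$.

\section{Rotations That Do Not Eliminate}
\label{sec:general}

Theorem~\ref{thm:link} does not extend to arbitrary rotations with zero rows as workspace. Such rows are of no use to an elimination. The following example applies oblivious amplitude amplification, a technique from quantum computing~\cite{bccks}.

\begin{proposition}
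Let $G$ be an $n$-regular bipartite graph with $J\ge n^2(n+1)$ edges. For a non-empty open set of data with $n$ columns on each side, $\mat A_G$ padded with $J+2n$ zero rows can be triangularized by $O(J)$ Givens rotations. The constant does not depend on $n$.
\end{proposition}

\begin{proof}
Each half of $\mat A_G$ on its own can be triangularized by $2J$ rotations, if equal rows are merged first. Suppose that both halves have rank $n$. Then there are products $\mat U_1,\mat U_2$ of at most $2J$ rotations such that $n$ columns $\mat Q_i$ of $\mat U_i$ span the $i$-th half. We require $\|\mat Q_1^\tr\mat Q_2\|_2<1/2$. This is an open condition on the data. It holds if the data columns are the indicators of $n$ left and $n$ right vertices with no edge between them. Such vertices exist, as each side has at least $n^2+n$ vertices.

Write $\mat A_G=\mat Q\mat R$. Then $\mat Q=[\mat Q_1\;\mat Q_2]\,\mat C$ with $\|\mat C\|_2<\sqrt2$. Work in $\R^J\oplus\R^J\oplus\R^{2n}$, pad $\mat Q$ with zeros, and let $\Pi$ project onto the first summand. Let $\mat E$ consist of the $2n$ unit vectors that select $\mat Q_1$ and $\mat Q_2$ from $\mat U=\mat U_1\oplus\mat U_2\oplus\mat I$.

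As $\mat C/\sqrt2$ is a contraction, a product $\mat Z$ of $O(n^2)$ rotations maps $\mat E$ to $\mat E\mat C/\sqrt2$ plus a matrix supported on the last summand. Let $\mat H$ consist of $J$ rotations by $45$ degrees that put the sum of the first two summands, divided by $\sqrt2$, into the first. Then $\mat W=\mat H\mat U\mat Z$ satisfies $\Pi\mat W\mat E=\mat Q/2$, and so $\mat E^\tr\mat W^\tr\mat Q=\mat I/2$. Hence
\[
\mat W(\mat I-2\mat E\mat E^\tr)\mat W^\tr(\mat I-2\Pi)\mat W\,\mat E
=\mat W(\mat I-2\mat E\mat E^\tr)(\mat E-\mat W^\tr\mat Q)=-\mat Q .
\]
The transpose of this five-fold product maps the padded $\mat A_G$ to $-\mat E\mat R$. The two reflections are diagonal sign matrices. Moving them to the left and dropping them changes only the signs of angles and of final rows.
\end{proof}

Every non-empty open set contains generic data. So, on the same matrix, eliminations can need $\Omega(n)$ times as many rotations as unrestricted sequences. The construction uses $\mat R$ to choose its angles, and is not itself a way to compute $\mat R$.

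\section{Related Work}
\label{sec:related}

We know of no earlier lower bound for Givens elimination on join matrices that is superlinear in the number of cells.

\textbf{QR decomposition over joins.}
The closest work is \Figaro~\cite{figaro}. It supplies the setting, the $O(MN^2)$ upper bound, and the heads and tails that our upper bounds rearrange. Draghici, He and Olteanu~\cite{dho} analyze its rounding errors. Methods outside our model can be cheaper. The Gram matrix can be computed without materializing the join~\cite{soc,cknp}. Balabanov, Melnichenko and Mahoney~\cite{bmm} obtain a stable triangular factor of a numerically full-rank operator from $O(N)$ products with it and its transpose. Jayaram et al.~\cite{jswy} compute subspace embeddings of two-table joins in input-sparsity time.

\textbf{Orderings of Givens rotations.}
Good orderings have long been studied for sparse matrices~\cite{duff,liu,go}, and our stages are row merging schemes in the spirit of Liu~\cite{liu}. That work exploits zero patterns. Link matrices have no zero entries, and all savings come from cancellations between repeated values. Demmel et al.~\cite{dghl} bound the arithmetic of columnwise dense QR from below by counting parameters. Our bound on the number of rotations exceeds the number of parameters by a factor of order $N$.

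\textbf{Proof techniques.}
Lemma~\ref{lem:own} was suggested by Lov\'asz's description of the intersections of subspaces with a generic hyperplane~\cite{lovasz}. That result does not apply directly, since the two heads that form a tail themselves depend on the hyperplane. The split into light and heavy children is standard~\cite{st}. The case distinction for cyclic queries follows Brault-Baron~\cite{bb}.

\textbf{Classifications of queries.}
Hierarchical queries also mark the boundary of tractability for self-join-free conjunctive queries over probabilistic databases~\cite{ds}. Unconditional lower bounds are known for factorized representations of joins~\cite{oz,bv}, including a characterization of the queries with representations of linear size~\cite{map}. The cyclic case of Theorem~\ref{thm:main} is similar in spirit, but it counts numerical values and assumes no representation of the join. In~\cite{figaro}, superlinear time for cyclic joins is justified by complexity conjectures.

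\section{Conclusion}

This article classifies join queries by the cost of exact Givens elimination on generic data, with the columns grouped by relation. The optimal worst-case cost per cell is linear in the number of columns for hierarchical queries, quadratic for the other acyclic queries, and unbounded for cyclic queries. In this model, \Figaro's quadratic dependence on the number of columns is therefore necessary for every non-hierarchical acyclic query. It remains open whether the quadratic bound holds on databases of size polynomial in $N$, and whether it holds when the columns of different relations may be interleaved.

\end{document}
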